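\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib,booktabs}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\TI}{\widehat{T}_{y,I}}
\newcommand{\Ty}{\widehat{T}_{y}}
\newcommand{\zm}{z_{\max}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf\large Exactly unbiased nearest neighbor ratio imputation of detail items in survey sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nearest neighbor ratio imputation splits a nonrespondent's known total in the proportions reported by a donor of similar size. Its theory relies on a model for those proportions. We ask whether the donors can be chosen so that the estimator is exactly unbiased under the response mechanism, whatever the proportions are. Under uniform response within cells, the usual rule is not even consistent in this sense. We show that unbiased imputation is possible if and only if the concentration ratios of the cell satisfy explicit inequalities. It is then achieved by adding a fixed toll for each donor to the matching distance. When the inequalities fail, tolls attain the smallest possible worst-case bias. Unbiasedness by itself controls the reuse of donors. It implies an anticipated nonresponse variance at most $9/4$ times the Godambe--Joshi bound, a normal approximation for fixed populations, and an error bound for an exactly unbiased variance estimator that involves no fitted model. With squared distance it also keeps donors close to their recipients, so the estimator remains root-$n$ consistent under the usual ratio model when response is not uniform.
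\end{abstract}
\noindent{\it Keywords:} Compositional data, Design-based inference, Hot deck imputation, Stein's method.

\section{Introduction}

A business survey that asks for total expenses will usually also ask how that total divides into payroll, equipment, depreciation and other detail items. The total can often be obtained for every sampled unit, while the breakdown is frequently missing. Nearest neighbor ratio imputation (NNRI) finds the respondent whose total is closest to that of the nonrespondent and applies this donor's proportions to the nonrespondent's own total. The completed record is nonnegative, adds up, and has a pattern of zeros that some business has actually reported.

\citet{gao} study NNRI for the Service Annual Survey. They assume that the expected proportions are a Lipschitz function of the total and that the total has a regular density on a compact interval. Their variance estimators require a fitted model for the proportions, and their simulations show that the choice of model matters a great deal. Yet, as they explain, a hot deck is used for these items because they are difficult to model.

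Detail items allow a different standard. Each lies between zero and a known total, so the largest bias of an imputation method over \emph{all} possible breakdowns is a finite number, determined by the weighted totals and the response mechanism. How small can this number be made? In particular, can a ratio hot deck be exactly unbiased and still use near neighbors as donors?

We find the smallest worst-case bias exactly. Under uniform response it is zero unless the cell is dominated by a few units. It is attained by a small change to NNRI: each potential donor carries a toll, computed without reference to who responded, and a recipient takes the respondent with the least sum of distance and toll. The tolls solve a linear program and have no closed form, which might seem to rule out an analysis of the estimator. Our main observation is that nothing needs to be known about them. Whenever recipients choose from ranked lists, unbiasedness alone limits how strongly their choices can depend on one another. This gives a variance bound and a normal approximation for any distance and any configuration of totals.

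The theory of nearest neighbor imputation in \citet{chenshao}, \citet{shaowang}, \citet{yangkim} and, most recently, \citet{liu} averages over a smooth outcome model. Under the response mechanism alone, the weighted random hot deck is approximately unbiased \citep{raoshao}. The balanced $k$-nearest neighbor method of \citet{hasler} is justified in that setting when its implied weights match the inverse response probabilities. Exact design unbiasedness has been obtained through additive corrections, by \citet{hartley} for ratio estimation and by \citet{sanguiao} and \citet{zhang} for general predictors; the last of these papers treats nearest neighbors in detail. The corrected values, however, are not donor records and need not be nonnegative. We obtain exact unbiasedness with one actual donor per record, for all items at once, and determine when this is impossible.

Several of our tools are borrowed. The existence criterion is of the type proved by \citet{gale} for flows and by \citet{border} for auctions, and \citet{wakimoto} uses a cut criterion to calibrate donor probabilities for a given pattern of missing cells. Additive offsets that give each site a prescribed share of a population are standard in optimal transport \citep{aurenhammer} and have been used to even out nearest neighbor retrieval \citep{huang}. Penalizing donors for their realized use is an old survey practice \citep{colledge}.

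Section \ref{sec:setup} constructs the estimator and gives its bias, its variance and its behavior under nonuniform response. Section \ref{sec:var} treats variance estimation and normal approximation. Section \ref{sec:ex} gives examples, and Section \ref{sec:end} discusses limitations. Proofs are in the Supporting Information.

\section{Basic Setup}\label{sec:setup}

\subsection{Notation and assumptions}

Consider one imputation cell with sampled units $1,\ldots,n$. Unit $i$ has a design weight $w_i>0$, a known total $x_i>0$, and at least two nonnegative detail items that sum to $x_i$. We call $z_i=w_ix_i$ its \emph{mass} and write
\[
z(A)=\sum_{i\in A}z_i,\qquad Z=\sum_i z_i,\qquad Z_2=\sum_i z_i^2,\qquad Z_3=\sum_i z_i^3,\qquad \zm=\max_i z_i .
\]
Fix a detail item and let $u_i\in[0,1]$ be its share of $x_i$. With complete response, the cell contributes $\Ty=\sum_i z_iu_i$ to the Horvitz--Thompson estimator. Let $\cR$ be the nonempty set of units that report their details, and let $\delta_i=\one(i\in\cR)$. Unless stated otherwise, the sample and the shares are fixed, and probabilities refer to $\cR$ and to any randomization in the imputation. The bias of an imputed estimator $\TI$ is $E(\TI)-\Ty$.

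\begin{assumption}[Uniform response within the cell]\label{a:unif}
The set $\cR$ is uniformly distributed over the subsets of size $r$, where $2\le r\le n-1$.
\end{assumption}

If units respond independently with a common unknown probability, Assumption \ref{a:unif} holds conditionally on the number of respondents. It therefore describes, stratum by stratum, all the response mechanisms simulated by \citet{gao}. Put $\pi=r/n$, $q=1-\pi$, and
\[
t_k=\binom{n-k}{r}\Big/\binom nr ,
\]
the probability that $k$ given units are all nonrespondents.

A \emph{donor rule} assigns to each unit $j$ a donor $D_j\in\cR$, with $D_j=j$ if $j\in\cR$. It may be randomized but does not look at the details. The ratio-imputed estimator is
\[
\TI=\sum_j z_ju_{D_j}=\sum_i L_iu_i,\qquad L_i=\sum_j z_j\one(D_j=i).
\]
We call $L_i$ the \emph{load} of unit $i$; it equals $\delta_iw_ix_i(1+\kappa_i)$ in the notation of \citet{gao}. The loads always sum to $Z$. A rule is \emph{unbiased} if its bias is zero for every $u\in[0,1]^n$, that is, if
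\begin{equation}\label{eq:unb}
E(L_i)=z_i\qquad(i=1,\ldots,n).
\end{equation}
Ordinary NNRI violates \eqref{eq:unb} even when the totals are well behaved, because a unit whose neighbors have closer neighbors of their own is seldom a donor.

\begin{proposition}\label{p:bad}
Let $w_i=1$, let the totals be drawn independently from the uniform distribution on $[1,2]$, and let Assumption \ref{a:unif} hold with $r/n\to\pi_0\in(0,1)$. There is a $c>0$ such that, with probability tending to one over the totals, ordinary NNRI has $E(L_i)\le z_i-q/2$ for at least $cn$ units.
\end{proposition}

An item reported by just these units has a bias of order $n$. Even if the shares are drawn independently from one distribution with variance $v_0>0$, the squared bias in the realized population has mean $v_0\sum_i\{E(L_i)-z_i\}^2$. This is at least a constant times $n$, so it is not negligible on the root-$n$ scale.

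\subsection{Nearest neighbor ratio imputation with tolls}

In a \emph{list rule}, each unit $j$ has an ordering $\sigma_j$ of all the units that begins with $j$, and $D_j$ is the first respondent on it. The lists may be random, but they are independent of one another and of $\cR$. Positions are numbered from $0$. Given a distance function $\cD$ and numbers $\tau_1,\ldots,\tau_n$, a \emph{toll rule} is a list rule in which $\sigma_j$ arranges the units $i\ne j$ in nondecreasing order of the score
\[
\cD(x_j,x_i)+\tau_i .
\]
Its only randomness lies in breaking ties, with probabilities that are part of the rule. Zero tolls give ordinary NNRI.

We compare toll rules with a much larger class. Call an imputation method \emph{range-preserving} if it leaves reported values unchanged, imputes shares in $[0,1]$, and imputes zero for any item that is zero for all respondents. Such a method may use the reported details in any way. The class includes cell-average ratio imputation and the fractional, balanced and $k$-nearest neighbor hot decks for ratios. Define
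\[
\Delta(A)=z(A)P(A\cap\cR=\emptyset)-\sum_{j\notin A}z_jP(j\notin\cR,\ A\cap\cR\ne\emptyset),\qquad
\Delta=\max_A\Delta(A).
\]
The maximum is over all sets of units, including the empty set, so $\Delta\ge0$. The first term is the mass that $A$ must lose when it has no respondent. The second is the most that it can recover from other units.

\begin{theorem}\label{t:exist}
Let $\cR$ have any distribution on the nonempty sets, and let $\cD$ be arbitrary.
(i) Every range-preserving method has absolute bias at least $\Delta$ for some $u\in\{0,1\}^n$.
(ii) There is a toll rule whose absolute bias is at most $\Delta$ for all $u\in[0,1]^n$.
(iii) If $\Delta=0$, this rule can be chosen to minimize $E\sum_{j\notin\cR}z_j\cD(x_j,x_{D_j})$ among all unbiased donor rules.
\end{theorem}

Under uniform response the criterion can be checked by sorting. Let $Z_{[k]}$ be the sum of the $k$ largest masses.

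\begin{corollary}\label{c:conc}
Under Assumption \ref{a:unif}, an unbiased range-preserving method exists if and only if an unbiased toll rule exists, and this happens if and only if
\begin{equation}\label{eq:conc}
\frac{Z_{[k]}}{Z}\le\frac{q-t_{k+1}}{q+t_k-t_{k+1}}\qquad(k=1,\ldots,n-r).
\end{equation}
It is sufficient that $\zm$ be at most $\pi$ times the sum of the $r$ smallest masses.
\end{corollary}

The left side of \eqref{eq:conc} is the weighted $k$-firm concentration ratio of the cell. For $k=1$ the bound is $r/(n+r-1)$, about $43\%$ at a response rate of $75\%$. Under Assumption \ref{a:unif}, the tolls and tie-breaking probabilities depend only on the totals, the weights and $r$. They can be obtained from a linear program with $O(n^3)$ variables.

\subsection{Variance of the imputed estimator}

Equation \eqref{eq:unb} constrains only the mean loads. A donor could conceivably meet it by receiving a very large load on rare occasions. The following inequality shows that this cannot inflate the total variance of the loads of a list rule.

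\begin{lemma}\label{l:coll}
Under Assumption \ref{a:unif}, let $D$ and $D'$ be the first respondents on any two fixed orderings of the units. Then
\[
P(D=D')\le\frac{1+q}{\pi}\sum_iP(D=i)P(D'=i).
\]
\end{lemma}

Write $V^I=\var(\TI)$ for the variance due to nonresponse and imputation.

\begin{theorem}\label{t:var}
Under Assumption \ref{a:unif}, every unbiased list rule satisfies
\begin{equation}\label{eq:var}
\frac q\pi Z_2\le\sum_i\var(L_i)\le(2+q\pi)\frac q\pi Z_2,
\qquad\text{and}\qquad
\max_{u\in[0,1]^n}V^I\le5\,\frac q\pi Z_2 .
\end{equation}
For equal masses there is an unbiased list rule with $\sum_i\var(L_i)=\{2r/(r+1)\}(q/\pi)Z_2$.
\end{theorem}

To interpret \eqref{eq:var}, let the shares be independent and identically distributed with variance $v_0$. The anticipated variance, that is, the average of $V^I$ over the shares, is then $v_0\sum_i\var(L_i)$. By \citet{godambe}, no unbiased estimator of any kind has anticipated variance below $v_0(q/\pi)Z_2$. Thus an unbiased toll rule is within a factor $2+q\pi\le9/4$ of this bound, however skewed the totals are. For comparison, the limiting variance of \citet{abadie} for ordinary matching on a continuous scalar corresponds to the factor $2-q/2$. Taking Bernoulli shares with $v_0=1/4$ shows that the worst-case bound in \eqref{eq:var} is also optimal among unbiased estimators, up to an absolute constant. A related dimension-free factor of two appears in the limiting second moment of Voronoi cells \citep{devroye}. Lemma \ref{l:coll} involves neither geometry nor a limit.

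\subsection{Nonuniform response}

Tolls computed under Assumption \ref{a:unif} would be a poor bargain if they sent recipients to distant donors when the assumption fails. Take $\cD(x,x')=(x-x')^2$, which without tolls selects the same donors as absolute distance. Unbiasedness then controls every position on every list.

\begin{lemma}\label{l:local}
Consider a toll rule for squared distance that is unbiased under Assumption \ref{a:unif}. If unit $b$ occupies position $k\ge1$ on $\sigma_j$ with positive probability, then the units whose totals lie strictly between $x_j$ and $x_b$ have mass at most $(k/q+2/\pi)\zm$.
\end{lemma}

\begin{theorem}\label{t:mar}
Fix $\epsilon\in(0,1/2)$. Let the totals be distinct, and let the units respond independently with arbitrary probabilities $\pi_i\ge\epsilon$ whose average is at most $1-\epsilon$. Suppose that \eqref{eq:conc} holds whenever $\epsilon/2\le r/n\le1-\epsilon/2$. On observing such an $r$, use a toll rule for squared distance that would be unbiased under Assumption \ref{a:unif}. Then, as $n\to\infty$, for any function $\mu$ with finite total variation $\mathrm{TV}(\mu)$,
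\[
\sum_iL_i\mu(x_i)-\sum_iz_i\mu(x_i)=O_p\{\zm\mathrm{TV}(\mu)\},\qquad \sum_iL_i^2=O_p(n\zm^2).
\]
\end{theorem}

In the setting of \citet{gao}, the shares are conditionally independent with means $\mu(x_i)$, where $\mu$ is Lipschitz on a compact interval, and $\zm=O(N/n)$ for a population of size $N$. The matching bias is then $O_p(N/n)$, the same order as in their Lemma 1. The remaining error $\sum_i(L_i-z_i)\{u_i-\mu(x_i)\}$ has conditional mean zero and conditional variance $O_p(N^2/n)$. With such masses, $N^{-1}(\TI-\Ty)=O_p(n^{-1/2})$ therefore holds if \emph{either} response is uniform \emph{or} their ratio model is true. Theorem \ref{t:mar} also allows jumps in $\mu$ and requires no density for the totals.

\section{Variance Estimation}\label{sec:var}

\subsection{Estimation of $V^I$}

Let $\Gamma_{ab}=\cov(L_a,L_b)$ under Assumption \ref{a:unif}. These covariances depend only on the masses and the rule, so they are known. Each row of $\Gamma$ sums to zero, which gives $V^I=-\sum_{a<b}\Gamma_{ab}(u_a-u_b)^2$. As in the general construction of \citet{rao}, this suggests the estimator of Sen--Yates--Grundy type
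\[
\widehat V^I=-\frac{n(n-1)}{r(r-1)}\sum_{a<b}\delta_a\delta_b\,\Gamma_{ab}(u_a-u_b)^2 .
\]
It is exactly unbiased because $E(\delta_a\delta_b)=r(r-1)/\{n(n-1)\}$. The next theorem shows when it is stable and supports a normal interval. Let $d_W$ denote the Wasserstein distance, the largest difference in expectation over $1$-Lipschitz functions.

\begin{theorem}\label{t:clt}
Let Assumption \ref{a:unif} hold with $\epsilon\le\pi\le1-\epsilon$. Consider any unbiased list rule and any $u\in[0,1]^n$ with $V^I>0$, and put $\lambda=Z_3/(V^I)^{3/2}$. Then
\[
d_W\left\{\frac{\TI-\Ty}{(V^I)^{1/2}},\ \mathcal N(0,1)\right\}\le C\lambda,
\qquad
E\left(\frac{\widehat V^I}{V^I}-1\right)^2\le C\lambda^{4/3},
\]
where $C$ depends only on $\epsilon$. In particular, if $\lambda\to0$, then $\widehat V^I>0$ with probability tending to one and $(\TI-\Ty)/(\widehat V^I)^{1/2}\to\mathcal N(0,1)$ in distribution.
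\end{theorem}

The quantity $\lambda$ has the form of a Lyapunov ratio for independent summands. It is of order $n^{-1/2}$ when the masses are comparable and $V^I$ is of order $Z_2$. More generally, suppose that the shares were generated independently, with arbitrary means and with variances bounded away from zero. Section \ref{s:clt} shows that $\lambda\to0$ in probability as soon as $\zm^2/Z_2\to0$. For independent and identically distributed masses, a finite second moment is enough, so the lognormal case is covered.

\subsection{Estimation of the total variance}

Now suppose that the cells are the strata of a stratified simple random sample, with $n_h$ of $N_h$ units drawn in stratum $h$. Suppose that response is independent across strata and satisfies Assumption \ref{a:unif} with fixed counts $r_h$, and that \eqref{eq:conc} holds for every possible sample. Apply an unbiased toll rule independently in each stratum. The sum of the imputed estimators is then exactly unbiased for the population total, and
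\[
\widehat V=\sum_h\left\{N_h^2\left(\frac1{n_h}-\frac1{N_h}\right)s_h^2+\widehat V_h^I\right\}
\]
is exactly unbiased for its variance. Here $s_h^2$ is the sample variance of the item among the respondents in stratum $h$. Indeed, conditioning on the sample splits the variance into the complete-response variance and $\sum_hE(V_h^I)$, and the respondents form a simple random sample from their stratum. The sampling fractions are unrestricted, and a certainty stratum contributes only $\widehat V_h^I$.

\section{Illustrations}\label{sec:ex}

\begin{example}\rm
Let $x=(2,3,5,6)$, $w_i=1$ and $r=3$. Ordinary NNRI has mean loads $(2.25,2.75,5.25,5.75)$. An item with shares $(1,0,1,0)$ thus has total $7$ and expected estimate $7.5$. With squared distance and tolls $\tau=(8,3,11,0)$, the scores and donor probabilities are as follows.
\begin{center}
\begin{tabular}{ccccccccc}
\toprule
 &\multicolumn{4}{c}{Score of donor}&\multicolumn{4}{c}{Probability of donor}\\
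Recipient&1&2&3&4&1&2&3&4\\
\midrule
1&--&4&20&16&--&1&0&0\\
2&9&--&15&9&2/3&--&0&1/3\\
3&17&7&--&1&0&0&--&1\\
4&24&12&12&--&0&1/6&5/6&--\\
\bottomrule
\end{tabular}
\end{center}
Weighting the rows by $(2,3,5,6)$ gives column sums $(2,3,5,6)$ for the probabilities. Hence \eqref{eq:unb} holds and every item is estimated without bias.
\end{example}

\begin{example}\rm
Let $r/n\to\pi_0\in(0,1)$. If the masses are independent and identically distributed with a finite mean, then almost surely $\zm=o(n)$, while the $r$ smallest masses have a sum of order $n$. So \eqref{eq:conc} holds for all large $n$. It also holds under Zipf's law, where the $k$th largest mass is $1/k$. With $H_k=\sum_{i\le k}1/i$, it suffices that $q^{k-1}H_k\le\pi(H_n-H_k)$ for $k\le n-r$. For $k\le n^{1/2}$ the left side is bounded and the right side diverges. For larger $k$ the left side tends to zero uniformly and the right side is at least $\pi^2$.
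\end{example}

\section{Concluding remarks}\label{sec:end}

Tolls remove the bias of NNRI under uniform response whenever any range-preserving method can do so. Each completed record still comes from one donor and adds up to its total, and the variance can be estimated without a model for the details.

The results have limits. Exact unbiasedness concerns cell totals and sums of them, but not domains that cut across a cell. The estimator $\widehat V^I$ can be negative in small cells, and we have not studied its finite-sample coverage by simulation. Theorem \ref{t:clt} is conditional on the sample. To combine it with a central limit theorem for $\Ty$ in the usual way, the ratio of nonresponse variance to sampling variance should converge, and we have not proved that it does. Theorem \ref{t:exist} allows any known response distribution, whereas Theorems \ref{t:var} and \ref{t:clt} are proved only for uniform response. Extending them to estimated unequal propensities is a natural next step. Finally, we do not know whether the term $q\pi$ in \eqref{eq:var}, which is needed only for randomized lists, can be removed.

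\newpage
\begin{center}\textbf{\large Supporting Information}\end{center}
\renewcommand{\theequation}{S.\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}\setcounter{section}{0}
\renewcommand{\thelemma}{S.\arabic{lemma}}\setcounter{lemma}{0}

Let $K_j$ be the position of $D_j$ on $\sigma_j$. Under Assumption \ref{a:unif}, $P(K_j\ge k\mid\sigma_j)=t_k$ and
\[
P(K_j=k\mid\sigma_j)=p_k,\qquad p_k=t_k-t_{k+1}=\frac{r\,t_k}{n-k}.
\]
Consequently,
\begin{equation}\label{s:basic}
t_{k+1}\le qt_k,\qquad t_k\le q^k,\qquad t_k\le p_k/\pi,\qquad t_{k+1}\le(q/\pi)p_k .
\end{equation}

\section{Proof of Proposition \ref{p:bad}}

Label the units so that $x_1<\cdots<x_n$. Fix an integer $m$ such that $4(m+1/\pi)q^m\le q/2$ for all large $n$. Call a unit $i$ with $m+1<i<n-m$ isolated if
\[
x_{i+1}-x_i>x_{i+m+1}-x_{i+1}\quad\text{and}\quad x_i-x_{i-1}>x_{i-1}-x_{i-m-1}.
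\]
Uniform spacings are proportional to independent exponential variables. In that representation the indicators of isolation form a stationary, finitely dependent sequence with mean $4^{-m}$. The proportion of isolated units therefore tends to $4^{-m}$ in probability.

If $i$ is isolated and $d\ge1$, the units $i+1,\ldots,i+\max(d,m+1)$ all precede $i$ on the list of unit $i+d$. The same holds on the left. Since $1\le z_j\le2$ for all $j$,
\[
E(L_i)\le\pi z_i+4\sum_{d\ge1}q^{\max(d,m)}\le\pi z_i+q/2\le z_i-q/2 .
\]

\section{Proof of Theorem \ref{t:exist} and Corollary \ref{c:conc}}

For (i), let $u$ be the indicator of a set $A$. A range-preserving method gives
\begin{equation}\label{s:upper}
\TI\le\{z(A)+z(A^c\setminus\cR)\}\one(A\cap\cR\ne\emptyset).
\end{equation}
The right side has expectation $z(A)-\Delta(A)$, while $\Ty=z(A)$. This proves (i).

For a donor rule, put $P_{ji}=P(D_j=i)$ and $P_j=(P_{j1},\ldots,P_{jn})$. Let $\mathcal P_j$ be the convex hull of the vectors $P_j$ generated by fixed lists that begin with $j$. For any $v\in\mathbb R^n$, the list that orders the other units by decreasing $v_i$ maximizes $v_{D_j}$ for every response set, and hence maximizes $v^\top P_j$ over all donor rules. By separation, every donor rule has $P_j\in\mathcal P_j$. Conversely, every point of $\prod_j\mathcal P_j$ arises from a list rule. The possible vectors of mean loads thus form the polytope $\mathcal P=\sum_jz_j\mathcal P_j$.

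Given $u\in[0,1]^n$, let all units order the others by decreasing $u_i$, and let $\ell$ be the resulting mean loads. This rule attains equality in \eqref{s:upper} for the indicator of every level set $A_s=\{i:u_i>s\}$. Therefore
\[
u^\top(z-\ell)=\int_0^1\Delta(A_s)\,ds\le\Delta .
\]
By the minimax theorem for a bilinear function on two polytopes, there is a single $\ell^*\in\mathcal P$ with $u^\top(z-\ell^*)\le\Delta$ for all $u\in[0,1]^n$. Since $\sum_i\ell_i^*=Z$, replacing $u_i$ by $1-u_i$ gives $|u^\top(z-\ell^*)|\le\Delta$. If $\Delta=0$, then $\ell^*=z$.

Now consider the feasible linear program
\begin{equation}\label{s:lp}
\text{minimize }\ \sum_jz_j\sum_{i\ne j}\cD(x_j,x_i)P_{ji}
\quad\text{over }P_j\in\mathcal P_j,\quad\text{subject to }\sum_jz_jP_j=\ell^* .
\end{equation}
Let $\tau$ be an optimal vector of multipliers for the equality constraints. The entry $P_{jj}=P(j\in\cR)$ is fixed. By linear programming duality, each $P_j$ in an optimal solution therefore minimizes $\sum_{i\ne j}\{\cD(x_j,x_i)+\tau_i\}P_{ji}$ over $\mathcal P_j$. Write this $P_j$ as a mixture of lists. Each list with positive weight must select a respondent of least score, for every response set that omits $j$ and has positive probability. Sorting its units other than $j$ by score, with ties kept in their original order, does not change these selections. Drawing the sorted lists independently gives a toll rule that solves \eqref{s:lp}. This proves (ii) and (iii).

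Under Assumption \ref{a:unif}, the points of $\mathcal P_j$ are given by $P_{ji}=\sum_{k\ge1}p_kQ^j_{ik}$ for $i\ne j$, where $Q^j$ is a doubly stochastic matrix of order $n-1$. So \eqref{s:lp} has $O(n^3)$ variables, and the Birkhoff decomposition of $Q^j$ gives the distribution of $\sigma_j$.

For the corollary, a set $A$ of size $k<n$ has $\Delta(A)=t_kz(A)-(q-t_{k+1})z(A^c)$, and the full set has $\Delta(A)=0$. The expression is nonpositive for $k>n-r$, and otherwise is largest when $A$ contains the $k$ largest masses. This gives \eqref{eq:conc}. If $Z_-$ is the sum of the $r$ smallest masses and $k\le n-r$, then
\[
t_kZ_{[k]}\le kq^k\zm,\qquad (q-t_{k+1})(Z-Z_{[k]})\ge q(1-q^k)Z_-\ge kq^k\pi Z_- .
\]
Hence $\zm\le\pi Z_-$ is sufficient.

\section{Proof of Lemma \ref{l:coll} and Theorem \ref{t:var}}

The ratio $p_{k+1}/p_k=(n-r-k)/(n-k-1)$ is at most one and is nonincreasing for $0\le k\le n-r$. Thus $p_k$ is nonincreasing and log-concave.

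Let unit $i$ have positions $k$ and $l$ on the two orderings. Let $B_i$ be the set of units that precede it on both, and put $s=|B_i|\le\min(k,l)$. Then $P(D=D'=i)=p_{k+l-s}$. Suppose that this is positive. Log-concavity gives $p_{k+l-s}\le p_kp_l/p_s$. The units of $B_i$ occupy $s$ distinct positions below $l$ on the second ordering, so
\[
\sum_{a\in B_i}P(D'=a)\ge\sum_{d=1}^sp_{l-d}\ge\frac{p_l}{p_s}\sum_{d=1}^sp_{s-d}
=\frac{p_l}{p_s}(1-t_s)\ge\frac{p_l}{p_s}-\frac{p_l}{\pi}.
\]
It follows that, for every $i$,
\[
P(D=D'=i)\le P(D=i)\Big\{\frac{P(D'=i)}{\pi}+\sum_{a\in B_i}P(D'=a)\Big\}.
\]
Sum over $i$ and exchange the sums in the last term. The coefficient of $P(D'=a)$ there is at most the probability that $D$ comes after $a$ on the first ordering. By \eqref{s:basic}, that probability is at most $(q/\pi)P(D=a)$. This proves Lemma \ref{l:coll}.

For $j\ne l$, averaging the lemma over the independent lists gives $P(D_j=D_l)\le\pi^{-1}(1+q)\sum_iP_{ji}P_{li}$. For $j=l$ the same bound holds after adding $q^2$, because $P_{jj}=\pi$ and $\pi(1+q)=1-q^2$. Multiplying by $z_jz_l$, summing and using \eqref{eq:unb}, we obtain
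\begin{equation}\label{s:second}
\sum_iE(L_i^2)\le\Big(\frac{1+q}\pi+q^2\Big)Z_2\le\frac2\pi Z_2 .
\end{equation}
Also $z_i^2=\{E(\delta_iL_i)\}^2\le\pi E(L_i^2)$. Subtracting $Z_2$ gives both bounds on $\sum_i\var(L_i)$.

For the bound on $V^I$, consider the graph on the $r$-subsets in which two sets are adjacent if they differ by one swap. Its Laplacian has smallest nonzero eigenvalue $n$ \citep{diaconis}. So $n\binom nr\var f(\cR)$ is at most the sum of the squared differences of $f$ over the edges. Each edge lies in exactly one of the cliques formed by the $n-r+1$ supersets of a set $B$ of size $r-1$. The edges of that clique contribute at most $(n-r+1)\sum_{a\notin B}\{f(B\cup\{a\})-g(B)\}^2$, for any number $g(B)$. Hence, for any functions $f$ and $g$,
\begin{equation}\label{s:poin}
\var f(\cR)\le\frac{n-r+1}{n}\,E\sum_{a\in\cR}\{f(\cR)-g(\cR\setminus\{a\})\}^2 .
\end{equation}
Fix the lists, and take $f$ and $g$ to be the imputed estimator for the given response set. Removing respondent $a$ reassigns only its own load, and so changes the estimator by at most $L_a$. Since $(n-r+1)/n\le2q$, \eqref{s:second} and \eqref{s:poin} bound the expected conditional variance by $4qZ_2/\pi$. The conditional mean is $\sum_jz_jE(u_{D_j}\mid\sigma_j)$. Its terms are independent, and the $j$th lies in an interval of length $qz_j$, so its variance is at most $q^2Z_2/4$. Adding the two parts gives $V^I\le5qZ_2/\pi$.

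Finally, let $z_i=1$ and $\sigma_j=(j,j+1,\ldots)$ modulo $n$, which is a circular sequential hot deck. It is unbiased by symmetry. We have $\sum_iL_i^2=n+2\sum_jK_j$ and $E(K_j)=(n-r)/(r+1)$, which gives the last assertion.

\section{Proof of Lemma \ref{l:local} and Theorem \ref{t:mar}}

We first show that, for any set $B$ and any unit $b$,
\begin{equation}\label{s:cond}
E\Big(\sum_{i\in B}L_i\ \Big|\ b\in\cR\Big)\le z(B)+2q\zm/\pi .
\end{equation}
Let $\cR'=\cR$ if $b\in\cR$. Otherwise obtain $\cR'$ by replacing a uniformly chosen respondent $a$ with $b$. In either case $\cR'$ is uniform over the $r$-subsets that contain $b$. With the lists held fixed, a replacement raises the load of $B$ by at most the old load of $a$ plus the new load of $b$. Given that a replacement occurs, these have means $Z/r\le\zm/\pi$ and $z_b/\pi$. A replacement has probability $q$, so \eqref{s:cond} follows from \eqref{eq:unb}.

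For Lemma \ref{l:local}, assume by symmetry that $x_j<x_b$. Put $M=\{i:x_j<x_i<x_b\}$ and $G=\{i:x_i\ge x_b\}$. Fix a possible value of $\sigma_j$ with $b$ in position $k$, and let $B$ consist of $G$ and the $k$ units that precede $b$ on this list. If $a\notin B$, then $x_a<x_b$, and the score of $a$ for recipient $j$ is at least that of $b$. For a recipient $l$ with $x_l>x_j$, the score of $a$ minus the score of $b$ is larger by $2(x_l-x_j)(x_b-x_a)>0$. Such a recipient strictly prefers $b$ to every other unit outside $B$.

Therefore, when $b$ responds, all units in $G$ and all nonrespondents in $M$ have their donors in $B$. Since $P(l\notin\cR\mid b\in\cR)\ge q$ for $l\ne b$, inequality \eqref{s:cond} yields
\[
z(G)+qz(M)\le z(G)+k\zm+2q\zm/\pi ,
\]
which proves the lemma.

For Theorem \ref{t:mar}, represent $\delta_i=\max(\alpha_i,\beta_i)$, where the $\alpha_i$ and $\beta_i$ are independent Bernoulli variables with means $\epsilon$ and $(\pi_i-\epsilon)/(1-\epsilon)$. Let $n_0$ be the number of units with $\beta_i=0$, and put $\theta=1-\epsilon/2$. We have $E(n_0)\ge\epsilon n$ and $E(n-r)=(1-\epsilon)E(n_0)$. By Chebyshev's inequality, the event
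\[
\epsilon/2\le r/n\le1-\epsilon/2,\qquad (n-r)/n_0\le\theta
\]
has probability tending to one. Condition on a value of $(\beta,r)$ in this event. The nonrespondents are then a uniform subset of those $n_0$ units, independent of the lists, so $P(K_j\ge k)\le\theta^k$.

Label the units by increasing total. Let $F_i$ be the mass of the units $j$ for which exactly one of $j$ and $D_j$ exceeds $i$. For $j\le i$ put $m_j=z_{j+1}+\cdots+z_i$. By Lemma \ref{l:local}, $D_j>i$ implies $m_j\le2(K_j+2)\zm/\epsilon$, so
\[
P(D_j>i)\le\theta^{\epsilon m_j/(2\zm)-2}.
\]
For each integer $s\ge0$, the units with $s\le m_j/\zm<s+1$ have mass at most $2\zm$. The same reasoning applies to $j>i$. Minkowski's inequality now gives
\[
\{E(F_i^2)\}^{1/2}\le4\zm\sum_{s\ge0}\theta^{\epsilon s/4-1}\le C\zm ,
\]
with $C$ depending only on $\epsilon$. Both assertions follow from Markov's inequality and the bounds
\[
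\Big|\sum_jz_j\{\mu(x_{D_j})-\mu(x_j)\}\Big|\le\sum_{i<n}F_i\,|\mu(x_{i+1})-\mu(x_i)|,\qquad L_i\le z_i+F_{i-1}+F_i .
\]

\section{Proof of Theorem \ref{t:clt}}\label{s:clt}

We use Stein's method with two layers of neighborhoods, as in \citet{bkr}; see \citet{chenrollin} for the general coupling framework. Here the neighborhoods are the random sets of units inspected in the search for a donor, and unbiasedness bounds their overlaps. Throughout, $C$ denotes constants that depend only on $\epsilon$, and $v=(V^I)^{1/2}$. We will use
\begin{equation}\label{s:holder}
v\le Z,\qquad Z^3/n^2\le ZZ_2/n\le Z_3 .
\end{equation}
Thus $\lambda\ge n^{-2}$. Since also $|\widehat V^I|\le Cn^2Z^2$, both assertions are immediate for bounded $n$. We may therefore assume that $m=\lfloor n^{1/3}\rfloor$ satisfies $16m^2\le\epsilon n$.

\subsection*{Searches and resampling}

Let $\omega_i=(\delta_i,\sigma_i)$ and $\omega=(\omega_1,\ldots,\omega_n)$. The \emph{search from $j$} inspects $\omega_j$ and continues along $\sigma_j$ until it has found a respondent or inspected $m$ units. Let $A_j=A_j(\omega)$ be the set inspected, and let $\cG_j$ be the $\sigma$-field generated by the search. Define
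\[
\xi_j=u_{D_j}\one(K_j<m)-E\{u_{D_j}\one(K_j<m)\},\qquad W=\sum_jz_j\xi_j .
\]
Then $\xi_j$ is $\cG_j$-measurable and takes values in an interval of length one. By \eqref{s:basic} and \eqref{s:holder},
\begin{equation}\label{s:trunc}
\{E(\TI-\Ty-W)^2\}^{1/2}\le Zq^{m/2},\qquad Z^3q^{m/2}\le CZ_3 .
\end{equation}
If two configurations agree outside a set $S$, a search meets $S$ in one of them exactly when it does in the other. If it does not meet $S$, it gives the same result in both.

Say that a $\sigma$-field $\cG$ \emph{exposes} a random set $S$ if $S$ and $(\omega_i)_{i\in S}$ are $\cG$-measurable and the following holds conditionally on $\cG$. The respondents outside $S$ form a uniform subset of the required size, and the lists of the units outside $S$ are independent of that subset and of each other, with their original distributions. Inspecting a further unit whose label is $\cG$-measurable preserves this property. In particular, $\cG_j$ exposes $A_j$. Put $\rho(S)=z(S)+|S|Z/n$.

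\begin{lemma}\label{sl:hit}
If $\cG$ exposes $S$ and $|S|\le8m$, then
\[
\sum_lz_lP(A_l\cap S\ne\emptyset\mid\cG)\le Cz(S),\qquad
\max_lE\{|A_l|\one(A_l\cap S=\emptyset)\mid\cG\}\le C .
\]
\end{lemma}

\noindent{\it Proof.} Given $\cG$, any $k\le m$ specified units outside $S$ are all nonrespondents with probability at most $\{(n-r)/(n-8m)\}^k$. This is at most $Ct_k$, because $t_k\ge\{(n-r-m)/n\}^k$ and $16m^2\le\epsilon n$. Summing over $k$ gives the second bound.

For the first bound, let $l\notin S$ and condition also on $\sigma_l$. Let $k$ be the first position on $\sigma_l$ that is held by a unit of $S$. The search reaches it with probability at most $Ct_k\le Cp_k/\pi$. Averaging over $\sigma_l$ gives $P(A_l\cap S\ne\emptyset\mid\cG)\le C\sum_{a\in S}P_{la}$. Now sum with weights $z_l$ and use \eqref{eq:unb}. The units $l\in S$ add $z(S)$. \hfill$\square$

\medskip
Suppose that $\cG$ exposes $S$ and $|S|\le4m$. We \emph{resample on $S$} as follows. Treating $S$ as fixed, draw fresh values $(\omega_i')_{i\in S}$ from the unconditional distribution of these coordinates. If this adds $d>0$ respondents, choose a uniform set $U$ of $d$ respondents outside $S$ and make them nonrespondents. If it removes respondents, do the reverse, and if the count is unchanged, let $U=\emptyset$. Leave everything else as it was, and call the result $\omega'$.

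Given $\cG$ and the fresh values, the old and new response sets outside $S$ form a uniform nested pair of sets of the prescribed sizes. This has three consequences.
\begin{enumerate}
\item[(a)] The configuration $\omega'$ has the distribution of $\omega$ and is independent of $\cG$.
\item[(b)] The $\sigma$-field $\cG'$ generated by $\cG$, the fresh values, $U$ and $(\omega_i)_{i\in U}$ exposes $S\cup U$, and $|U|\le|S|$.
\item[(c)] For every unit $a$, both $P(a\in U\mid\cG,\omega)$ and $P(a\in U\mid\cG,\omega')$ are at most $|S|/(\epsilon n-4m)\le C|S|/n$.
\end{enumerate}
Only searches that meet $S\cup U$ can change. Lemma \ref{sl:hit} applied to $\cG'$, followed by (c), gives $E\{|W(\omega)-W(\omega')|\mid\cG\}\le C\rho(S)$. By (a), any bounded $\cG$-measurable $Y$ and any $1$-Lipschitz $\phi$ therefore satisfy
\begin{equation}\label{s:cov}
|\cov\{Y,\phi(W)\}|=\big|E\big[Y\{\phi(W(\omega))-\phi(W(\omega'))\}\big]\big|\le CE\{|Y|\rho(S)\}.
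\end{equation}

\subsection*{The overlap bound}

Let $\omega^j$, $U_j$ and $\cG_j'$ be obtained by resampling on $A_j$, with $\cG=\cG_j$. Define
\[
\bar A_j=A_j\cup U_j,\qquad J_{jl}=\one(A_l\cap\bar A_j\ne\emptyset),\qquad S_{jl}=\bar A_j\cup A_l\cup A_l(\omega^j).
\]

\begin{lemma}\label{sl:three}
We have $\sum_jz_jE\{\rho(\bar A_j)^2\}\le CZ_3$ and $\Psi:=\sum_{j,l}z_jz_lE\{J_{jl}\,\rho(S_{jl})\}\le CZ_3$.
\end{lemma}

\noindent{\it Proof.} Let $a_k$ be the mass of the unit in position $k$ on $\sigma_j$. By \eqref{s:basic}, $t_{\max(k,k')}\le q^{|k-k'|/2}(t_kt_{k'})^{1/2}$. Hence
\[
E\{z(A_j)^2\mid\sigma_j\}\le\sum_{k,k'}t_{\max(k,k')}a_ka_{k'}
\le\frac{1+q^{1/2}}{1-q^{1/2}}\sum_kt_ka_k^2\le CE(z_{D_j}^2\mid\sigma_j).
\]
Unbiasedness gives $\sum_jz_jE(z_{D_j}^2)=Z_3$. Also $E|A_j|^2\le C$, and (c) with the Cauchy--Schwarz inequality gives $E\{\rho(U_j)^2\mid\cG_j\}\le C|A_j|^2Z_2/n$. The first assertion now follows from \eqref{s:holder}.

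For the second, we treat the three sets that make up $S_{jl}$ in turn. First, Lemma \ref{sl:hit} applied to $\cG_j'$ gives
\[
\sum_lz_lE\{J_{jl}\,\rho(\bar A_j)\}\le CE\{\rho(\bar A_j)^2\}.
\]
Second, by (c),
\[
E(J_{jl}\mid\omega)\le\one(A_j\cap A_l\ne\emptyset)+Cn^{-1}|A_l||A_j|\one(A_j\cap A_l=\emptyset).
\]
Conditioning on $\cG_l$ and using both parts of Lemma \ref{sl:hit}, we obtain
\[
\sum_jz_jE\{J_{jl}\,\rho(A_l)\}\le CE\{\rho(A_l)^2\}.
\]
Third, $J_{jl}$ is also the indicator that $A_l(\omega^j)$ meets $\bar A_j$. By (a), (c) and \eqref{s:basic},
\[
P(a\in\bar A_j\mid\omega^j)\le P(a\in A_j)+CE|A_j|/n\le C(P_{ja}+1/n).
\]
Since $\omega^j$ has the distribution of $\omega$, unbiasedness gives
\[
\sum_jz_jE\{J_{jl}\,\rho(A_l(\omega^j))\}\le CE\Big\{\rho(A_l)\sum_{a\in A_l}\sum_jz_j(P_{ja}+1/n)\Big\}=CE\{\rho(A_l)^2\}.
\]
Sum each of the three bounds over its remaining index, weighted by mass, and apply the first assertion. \hfill$\square$

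\subsection*{Normal approximation}

For a $1$-Lipschitz test function, the solution $f$ of the normal Stein equation has $\|f'\|_\infty\le1$ and $\|f''\|_\infty\le2$ \citep[Lemma 2.4]{cgs}. To bound $d_W\{W/v,\mathcal N(0,1)\}$, it thus suffices to bound $|E\{f'(W/v)-(W/v)f(W/v)\}|$ for such $f$. Put $g(w)=f(w/v)$, $W^j=W(\omega^j)$ and $\eta_{jl}=\xi_l(\omega)-\xi_l(\omega^j)$. Then $W-W^j=\sum_lz_l\eta_{jl}$ and $|\eta_{jl}|\le J_{jl}$. As $\xi_j$ is centered and independent of $W^j$,
\[
E\{Wg(W)\}=\sum_jz_jE[\xi_j\{g(W)-g(W^j)\}],\qquad \var(W)=\sum_jz_jE\{\xi_j(W-W^j)\}.
\]
A Taylor expansion about $W$ gives
\begin{equation}\label{s:taylor}
|E\{Wg(W)\}-\var(W)Eg'(W)|\le\sum_{j,l}z_jz_l|\cov\{\xi_j\eta_{jl},g'(W)\}|+\frac1{v^2}\sum_jz_jE(W-W^j)^2 .
\end{equation}

Extend $\cG_j'$ by running the search from $l$ in both $\omega$ and $\omega^j$. The two configurations are known on $\bar A_j$ and agree elsewhere. The resulting $\sigma$-field therefore exposes $S_{jl}$, which has at most $4m$ elements, and it determines $\xi_j\eta_{jl}$ and $J_{jl}$. By \eqref{s:cov}, the first sum in \eqref{s:taylor} is at most $C\Psi/v^2$. Lemma \ref{sl:hit}, applied to the same $\sigma$-field, gives
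\[
E(W-W^j)^2\le\sum_lz_lE\Big\{J_{jl}\sum_iz_i\one(A_i\cap S_{jl}\ne\emptyset)\Big\}\le C\sum_lz_lE\{J_{jl}\,\rho(S_{jl})\}.
\]
So the second term in \eqref{s:taylor} is also at most $C\Psi/v^2$. Dividing by $v$, we find
\[
d_W\{W/v,\mathcal N(0,1)\}\le|1-\var(W)/v^2|+C\Psi/v^3 .
\]
By \eqref{s:trunc}, the first term is at most $3Z^2q^{m/2}/v^2\le C\lambda$, and replacing $W$ by $\TI-\Ty$ costs at most $Zq^{m/2}/v\le C\lambda$. Lemma \ref{sl:three} completes the proof of the first bound in the theorem.

\subsection*{Stability of the variance estimator}

Put $\gamma_a=\sum_b|\Gamma_{ab}|$. The rows of $\Gamma$ sum to zero, so $\gamma_a=2\cov(L_a,\TI)$ when $\TI$ is computed from the shares $u_b=\one(\Gamma_{ab}>0)$. For these shares, apply \eqref{s:cov} with $\cG=\cG_j$, $Y=\one(D_j=a,K_j<m)$ and $\phi(w)=w$. Allowing for truncation through \eqref{s:basic} and \eqref{s:trunc}, we get
\[
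\gamma_a\le C\sum_jz_jE\{\one(D_j=a)\rho(A_j)\}+CZ^2q^{m/2}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:unb}, the square of the sum on the right is at most $z_a\sum_jz_jE\{\one(D_j=a)\rho(A_j)^2\}$. Lemma \ref{sl:three} and \eqref{s:holder} then give
\begin{equation}\label{s:gamma}
\sum_a\gamma_a^2\le C\zm Z_3+CnZ^4q^m\le CZ_3^{4/3}.
\end{equation}
For any shares, deleting the terms that involve respondent $a$ changes $\widehat V^I$ by at most $2\gamma_a/\pi^2$. By \eqref{s:poin} and \eqref{s:gamma}, $\var(\widehat V^I)\le CZ_3^{4/3}$. Since $\widehat V^I$ is unbiased, this is the second bound in the theorem. The studentized limit follows from Slutsky's theorem.

It remains to justify the remark after the theorem. Let the shares be independent with variances at least $v_0>0$. Since $\Gamma$ is nonnegative definite, Theorem \ref{t:var} shows that $V^I=u^\top\Gamma u$ has mean at least $v_0qZ_2/\pi$. Changing $u_a$ changes $V^I$ by at most $\gamma_a$. By the Efron--Stein inequality and \eqref{s:gamma}, the variance of $V^I$ is at most $CZ_3^{4/3}\le C(\zm Z_2)^{4/3}$. If $\zm^2/Z_2\to0$, this is $o(Z_2^2)$, and hence $\lambda=O_p(\zm/Z_2^{1/2})=o_p(1)$.

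\end{document}
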